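\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title{Diameter Exponents of Solution Graphs of\\ Integer Linear Systems with Real Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An integer linear system asks for a vector $x \in \{0,1,\dots,d\}^n$ with $Ax \ge b$, where $A$ and $b$ are real.
Its solution graph joins two solutions when they differ in one coordinate.
In this paper, we fix $A$ and ask how the largest diameter of a component, maximized over $b$, can grow with $d$.
For a rational matrix, known results imply that the growth is at most linear.
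First, we show that, for every real matrix, the growth is either $O(\log d)$ or $\Omega(d)$, and that it is $O(d^{n-1})$ when $n \ge 2$.
Next, for every real number $\gamma > 1$, we construct a real matrix whose growth is $\Theta(d^{\gamma})$.
Thus, the order $\Theta(d^\gamma)$ occurs exactly when $\gamma = 0$ or $\gamma \ge 1$.
With three variables, it occurs exactly when $\gamma = 0$ or $1 \le \gamma \le 2$, and two inequalities suffice.
\end{abstract}

\section{Introduction}

An integer linear system consists of a real $m \times n$ matrix $A$, a real vector $b$, and a positive integer $d$.
Its solutions are the vectors $x \in \{0,1,\dots,d\}^n$ that satisfy $Ax \ge b$.
They are the vertices of the solution graph, whose edges correspond to changing the value of a single variable.

Earlier work asks when this graph is connected for every $b$.
An elimination ordering of $A$ is enough by a result of Kimura and Suzuki~\cite{KS}, but Shigenobu and Kamiyama~\cite{SK1} showed that it is not needed.
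Shigenobu and Kamiyama~\cite{SK2} then identified a cyclic arrangement of signs, called a forbidden pattern, whose presence in $A$ disconnects the graph for some $b$.
They also showed that there is no other obstruction when $m \le 3$, $n \le 2$, or $(m,n) = (4,3)$.
Their results allow arbitrary real entries and an arbitrary fixed $d$, and neither the magnitudes of the entries nor the value of $d$ affects the answer.

In this paper, we ask what these two features do to the pairs of solutions that remain connected.
Let $\Delta_A(d)$ be the largest distance between such a pair, over all $b$.
\emph{For which numbers $\gamma$ is there a real matrix $A$ with $\Delta_A(d) = \Theta(d^\gamma)$?}
A rational matrix cannot give $\gamma > 1$.
Indeed, after scaling and rounding, its slack vectors are configurations of a fixed reversible Petri net.
Leroux~\cite{L} proved that mutually reachable configurations are joined by runs whose length is linear in their Euclidean distance, and this gives $\Delta_A(d) = O(d)$.

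We answer the question completely.
First, we show that every real matrix satisfies $\Delta_A(d) = O(\log d)$ or $\Delta_A(d) = \Omega(d)$, which excludes $0 < \gamma < 1$.
Next, as our main result, we show that every real number $\gamma > 1$ occurs.
For example,
\[
A = \begin{pmatrix} 5 & 2\sqrt2 & 2 \\ -5 & -2\sqrt2 & -2 \end{pmatrix}
\qquad\text{satisfies}\qquad \Delta_A(d) = \Theta(d^2),
\]
and every exponent in $(1,2)$ is attained by a matrix with the same size and the same signs.
Hence a single sign pattern, in the range where \cite{SK2} settles connectedness, carries a continuum of growth rates.
The main work lies in the exponents in $(1,2)$, because the upper bound must hold for all $b$ and must match the lower bound for all large $d$.
We generate the coefficients from an infinite word.
Two kinds of blocks in this word push the diameter in opposite directions, and we switch between them so as to stay within a constant factor of $d^\gamma$.
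A separate construction raises the exponent by one.

Distances in solution graphs are the lengths of shortest transformations in reconfiguration problems~\cite{Ito}.
For Boolean formulas, they were studied by Gopalan, Kolaitis, Maneva, and Papadimitriou~\cite{GKMP}.
For rational integer linear systems, Kimura and Suzuki~\cite{KS} obtained the worst-case diameters $\Theta(n)$ and $\Theta(dn)$ when the complexity index is less than one and equal to one, respectively.
For larger indices, their lower bound is superpolynomial in $n$ and linear in $d$.
For a Markov basis of a fixed integer matrix, Stanley and Windisch~\cite{SW} proved a linear bound for single moves and a constant bound when multiples of moves are allowed.
To our knowledge, no fixed matrix with superlinear growth was known.

The work closest to our construction is in discrete geometry.
The thickness at which the integer points between two parallel planes become connected is computed by the fully subtractive algorithm, as shown by Jamet and Toutant~\cite{JT} and by Domenjoud, Jamet, and Toutant~\cite{DJT}.
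The critical thickness is studied in \cite{BJJP,DV}, and a related percolation model in \cite{M}.
We take the subtractive reduction from these papers (see \cite[Theorem~2.6]{BJJP}), and we parametrize its nonterminating inputs by the recursion of Arnoux and Rauzy~\cite{AR}.
What we add is the control of distances, uniformly in the thickness and in the bounding box.

\section{Preliminaries}

We write $[n] := \{1,\dots,n\}$, and $e_j$ is the $j$th unit vector.
The symbol $\|\cdot\|$ denotes the maximum norm, and the phrase ``within $\rho$ of'' refers to this norm.
Asymptotic constants may depend on the matrix, but never on $b$ or $d$.

\begin{definition}[Solution graph]
For $A \in \R^{m \times n}$ and $b \in \R^m$, the graph $G_d(A,b)$ has the vertex set $\{x \in \{0,\dots,d\}^n : Ax \ge b\}$.
Two vertices are adjacent if they differ in exactly one coordinate.
\end{definition}

\begin{definition}[Diameter function]
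The number $\Delta_A(d)$ is the maximum, over all $b \in \R^m$, of the distance between two vertices in the same component of $G_d(A,b)$.
\end{definition}

\begin{definition}[Unit walk]
A unit walk is a sequence of points of $\Z^n$ in which each step has the form $\pm e_j$.
\end{definition}

By convexity, every edge of $G_d(A,b)$ can be subdivided into a unit walk of solutions.
We will use the following elementary facts about thick slabs.

\begin{lemma}\label{lem:slab}
Let $a \in \R_{>0}^n$ and $S := \{x \in \R^n : \ell \le a \cdot x \le \ell + \omega\}$, where $\omega \ge \sum_j a_j$.
\begin{enumerate}[{\rm (i)}]
\item Any integer points $x,y \in S$ are joined in $S$ by a unit walk of length $\|x-y\|_1$. This walk stays in the box spanned by $x$ and $y$.
\item Every point of $S$ is within $1$ of an integer point of $S$.
\item Any integer points $x,y \in S$ are joined in $S$ by a unit walk within $2$ of the segment $[x,y]$.
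\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $y_j > x_j$ and $y_l < x_l$ for some $j,l$, then $x + e_j$ or $x - e_l$ lies in $S$, since $\omega \ge a_j + a_l$.
Otherwise, every step toward $y$ stays in $S$.
We repeat this until we reach $y$.

(ii) For $p \in S$, take an increasing unit walk from $\lfloor p \rfloor$ to $\lceil p \rceil$.
Along it, $a \cdot x$ goes from at most $a \cdot p$ to at least $a \cdot p$ in steps of at most $\omega$.
Hence the walk meets $S$.

(iii) Divide the segment into pieces of norm at most $1$.
Round the division points by (ii), and join consecutive rounded points by (i).
\end{proof}

Our results are the following.

\begin{theorem}\label{thm:gap}
Every matrix $A \in \R^{m \times n}$ satisfies $\Delta_A(d) = O(\log d)$ or $\Delta_A(d) = \Omega(d)$.
If $n \ge 2$, then $\Delta_A(d) = O(d^{n-1})$.
\end{theorem}

\begin{theorem}\label{thm:all}
For every real number $\gamma > 1$, there is a real matrix $A$ with $2\lceil\gamma\rceil - 2$ rows and $2\lceil\gamma\rceil - 1$ columns such that $\Delta_A(d) = \Theta(d^\gamma)$.
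If $\gamma$ is an integer, then the entries can be taken in $\Z[\sqrt2]$.
\end{theorem}

\begin{corollary}
A real matrix $A$ with $\Delta_A(d) = \Theta(d^\gamma)$ exists if and only if $\gamma = 0$ or $\gamma \ge 1$.
Such a matrix with three columns exists if and only if $\gamma = 0$ or $1 \le \gamma \le 2$, and then two rows suffice.
\end{corollary}
\begin{proof}
Since $\Delta_A(d) \ge 1$, the theorems leave only the examples for $\gamma \in \{0,1\}$ to be given.
The zero matrix gives $\gamma = 0$.
The rows $\pm(1,1)$ give $\gamma = 1$, by Theorem~\ref{thm:gap} and because $d \le x_1 + x_2 \le d+1$ defines a path of length $2d$.
Adding a zero column increases $\Delta_A(d)$ by one.
\end{proof}

\section{Proof of Theorem~\ref{thm:gap}}

We may assume that $A$ has no zero row.
Append to $Ax \ge b$ the $2n$ \emph{bound rows} $x_j \ge 0$ and $-x_j \ge -d$.
We write the resulting system of $M := m + 2n$ rows as $Bx \ge \hat b$, and we call $\sigma_i(x) := B_i x - \hat b_i$ the \emph{slack} of row $i$.
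Put $\beta := \max_i \|B_i\|_1$, and let $\mu$ be the least absolute value of a nonzero entry of $B$.

A segment or ray $x + tz$ with $x \in \Z^n$ can be \emph{traced} by a unit walk as follows.
As $t$ grows from $0$, we round each coordinate of $tz$ toward zero, and we make simultaneous changes one at a time.
This walk stays within $1$ of the segment or ray, is monotone in each coordinate, and moves only in the support of $z$.

We begin with the second assertion.
By tracing, two solutions whose slacks are all at least $\beta$ have distance at most $nd$.
So a shortest path contains at most $nd+1$ such solutions.
Every other solution satisfies $0 \le \sigma_i(x) < \beta$ for some $i$, and there are $O(d^{n-1})$ of these.
Hence $\Delta_A(d) = O(d^{n-1})$ for $n \ge 2$.

For the first assertion, we define a property that separates the two cases.
Call $I \subseteq [M]$ \emph{admissible} if it contains at most one bound row of each variable.
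Let $B_I$ be the submatrix of $B$ with row set $I$, and let $N(I)$ be the set of its nonzero columns.
For $u \in \R_{\ge 0}^I$, consider the unit walks from $0$ that move only coordinates in $N(I)$ and whose points $z$ all satisfy $u + B_I z \ge 0$.
Let $H(I,u)$ be the set of points that they reach, and let $H_L(I,u)$ be the set of points that they reach in at most $L$ steps.

\begin{definition}[Corridor]
The matrix $A$ has a corridor if there is $K > 0$ with the following property.
For every positive integer $L$, there are an admissible set $I$ and $u \in \R^I_{\ge 0}$ such that $H_L(I,u) \ne H(I,u)$, and all entries of $u + B_I z$ are less than $K$ for all $z \in H_L(I,u)$.
\end{definition}

\begin{lemma}\label{lem:corridor}
If $A$ has a corridor, then $\Delta_A(d) = \Omega(d)$.
\end{lemma}
\begin{proof}
Let $d \ge 2K$, and take $I$ and $u$ for $L := (d+1)^n$.
We may round $u_i$ down to an integer for each bound row $i \in I$, since this does not change the allowed walks.
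Choose $p \in \{0,\dots,d\}^n$ so that each such row has slack $u_i$, and so that the remaining coordinates equal $\lfloor d/2 \rfloor$.
Choose $b$ so that $\sigma_i(p) = u_i$ for all $i \in I$, and so that the other rows of $A$ hold on the whole box.

Let $Y$ be the set of $z$ for which $p+z$ is reached from $p$ by a unit walk of solutions that moves only coordinates in $N(I)$.
Then $Y \subseteq H_L(I,u) \subsetneq H(I,u)$.
So there is $z \in Y$ such that a unit step from $p+z$ violates a bound row outside $I$.
The choice of $p$ gives $\|z\| \ge \lfloor d/2 \rfloor$.

Take a shortest path from $p$ to $p+z$, and reset all its coordinates outside $N(I)$ to those of $p$.
The result is feasible, is not longer, and lies in $p + Y$.
The slacks of the rows in $I$ lie in $[0,K)$ there, so each edge changes a coordinate by less than $K/\mu$.
Thus, the path has at least $\mu \lfloor d/2 \rfloor / K$ edges.
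\end{proof}

In the rest of this section, we assume that $A$ has no corridor, and we prove $\Delta_A(d) = O(\log d)$.

\begin{lemma}\label{lem:rank}
Let $I \subseteq [M]$, $F \subseteq [n]$, and $\lambda \in \R^I_{>0}$ satisfy $\sum_{i \in I} \lambda_i B_{ij} = 0$ for all $j \in F$.
Then the columns of $B_I$ indexed by $F \cap N(I)$ are linearly independent.
\end{lemma}
\begin{proof}
Suppose that $B_I z = 0$ for some $z \ne 0$ supported on $F \cap N(I)$.
No variable in the support of $z$ has a bound row in $I$.
So $g := \sum_{i \in I \cap [m]} \lambda_i B_i$ vanishes on this support.
Form $I'$ from $I \cap [m]$ by adding, for each $j$ with $g_j \ne 0$, the bound row of $x_j$ whose sign is opposite to that of $g_j$.
Then $I'$ is admissible, $B_{I'} z = 0$, and $z$ is supported on $N(I')$.
Moreover, a positive combination of all rows of $B_{I'}$ is zero.

Put $u := (\beta,\dots,\beta)$.
The same combination of the entries of $u + B_{I'} y$ is constant in $y$, so these entries are bounded on $H(I',u)$.
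Tracing the ray in direction $z$ shows that $H(I',u)$ is infinite.
Hence $A$ has a corridor, a contradiction.
\end{proof}

\begin{lemma}\label{lem:fat}
Let $x,y$ be solutions that agree outside $F \subseteq [n]$.
Let $S$ be the set of rows of $B$ that have a nonzero entry in a column of $F$.
If $\sigma_i(x), \sigma_i(y) \ge 4\beta$ for all $i \in S$, then $x$ and $y$ have distance $O(\log d)$.
\end{lemma}
\begin{proof}
We may assume that $F \ne \emptyset$.
Let $P$ be the polytope of real solutions of $Bp \ge \hat b$ that agree with $x$ outside $F$.
For $i \in S$, put $w_i := \max_P \sigma_i$.
By linear programming duality, there is $\lambda \in \R^S_{\ge 0}$ with $\lambda_i \ge 1$ such that $\sum_k \lambda_k B_k$ vanishes on $F$ and $\sum_k \lambda_k \sigma_k = w_i$ on $P$.
By using a basic dual solution, we can take $\lambda$ from a finite set that depends only on $A$.
For $k$ in the support of $\lambda$, we have $0 \le \sigma_k \le w_i/\lambda_k$ on $P$.
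So Lemma~\ref{lem:rank} gives a constant $C$ such that
\begin{equation}\label{eq:width}
|p_j - p'_j| \le C w_i \qquad \text{whenever } p,p' \in P,\ i \in S,\ B_{ij} \ne 0.
\end{equation}

Choose a maximizer of $\sigma_i$ on $P$ for each $i \in S$, and let $z$ be the midpoint between $x$ and their average.
For $v \in \{x,y\}$ and $t \in [0,1]$, the point $p(t) := (1-t)v + tz$ satisfies
\[
\sigma_i(p(t)) \ge 2\beta + \frac{t w_i}{2M} \qquad (i \in S).
\]
For $t < t'$, change $\lfloor p(t) \rfloor$ into $\lfloor p(t') \rfloor$ one coordinate at a time.
In coordinate $j$, each intermediate point differs from $p(t)$ by at most $1 + (t'-t)|z_j - v_j|$.
So all intermediate points are solutions if $(t,t') = (0,1/d)$.
By \eqref{eq:width}, the same holds if $t' - t \le t/(2M\beta C)$.
Thus, we can go from $t=0$ to $t=1$ in $O(\log d)$ rounds of at most $n$ edges.
This joins both $x$ and $y$ to $\lfloor z \rfloor$.
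\end{proof}

We reduce the general case to Lemma~\ref{lem:fat} by an induction on the rows with small slack, in the manner of Rackoff~\cite{R}.
Put $K_0 := 4\beta$.
For $r = 1,\dots,M$, let $L_r$ be a value of $L$ for which the corridor property with $K = K_{r-1}$ fails, and put $K_r := K_{r-1} + \beta L_r$.
Assume that $d \ge 2K_M$.

Given a solution $x$, we maintain an admissible set $I$ such that $\sigma_i(x) \ge K_{|I|}$ for all $i \notin I$.
We start with $I := \{i : \sigma_i(x) < K_M\}$.
Write $r := |I|$ and $u := (\sigma_i(x))_{i \in I}$.
Suppose that $\sigma_i(x+z) \ge K_{r-1}$ for some $i \in I$ and $z \in H_{L_r}(I,u)$.
Then we walk to $x+z$ and delete $i$ from $I$.
The walk has at most $L_r$ steps, so the rows outside $I$ keep slack at least $K_{r-1}$.
Hence the walk is feasible and the invariant is preserved.
After $O(1)$ unit steps in total, the process stops at a \emph{final pair} $(x,I)$.

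If a final pair has $r \ge 1$, then $H(I,u) = H_{L_r}(I,u)$ by the choice of $L_r$.
For every $y$ in the component of $x$, the restriction of $y - x$ to $N(I)$ belongs to $H(I,u)$, as we see by deleting the other steps from a unit walk.
In particular, the rows in $I$ have slack less than $K_{r-1}$ on the whole component.

Now let $(x,I)$ and $(y,J)$ be final pairs in one component, with $|J| \le |I|$.
Each $i \in J$ satisfies $\sigma_i(x) < K_{|J|-1} \le K_{|I|}$, so $J \subseteq I$.
If $I \ne \emptyset$, we move $x$ in at most $L_{|I|}$ unit steps so that it agrees with $y$ on $N(I)$.
All rows outside $I$ then have slack at least $K_0$ at both points.
Lemma~\ref{lem:fat} applies with $F := [n] \setminus N(I)$, and gives the distance $O(\log d)$.
Together with Lemma~\ref{lem:corridor}, this proves Theorem~\ref{thm:gap}.

\section{Proof of Theorem~\ref{thm:all}}

This section is independent of the previous one.
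Let $\mathcal F$ be a finite list of linear forms on $\R^n$.
An \emph{$\mathcal F$-region} is a set
\[
\{x \in \Z^n : \ell_f \le f(x) \le \ell_f + \omega_f \text{ for all } f \in \mathcal F\},
\]
and the numbers $\omega_f \ge 0$ are its \emph{widths}.

Let $u$ be one of the variables.
A \emph{straight pair} of $u$ in a unit walk consists of two steps that change $u$ in the same direction, with no change of $u$ between them.
A walk whose ends differ by $q$ in $u$ has at least $|q|-1$ straight pairs of $u$.
Indeed, among the steps that change $u$, the number of maximal runs in one direction is at most one more than the number of steps in the other.

\begin{definition}[Type]
The pair $(\mathcal F,u)$ has type $\gamma$ if the following conditions hold.
\begin{enumerate}
\item[{\rm (U)}] In the intersection of any $\mathcal F$-region with any axis-parallel box of side lengths at most $d$, two points that are joined by a unit walk are joined by one of length $O(d^\gamma)$.
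\item[{\rm (L)}] For every large $Q$, some $\mathcal F$-region with widths $O(1)$ contains a unit walk within $O(Q)$ of the origin such that every unit walk in the region with the same ends has $\Omega(Q^\gamma)$ straight pairs of $u$.
\end{enumerate}
\end{definition}

For example, the empty list of forms in one variable has type $1$.
We need two lemmas.

\begin{lemma}\label{lem:gate}
Suppose that $(\mathcal F,u)$ has type $\gamma \ge 1$.
Add two new variables $v,w$ and the form $f := 5u + 2\sqrt2\, v + 2w$.
Then $(\mathcal F \cup \{f\}, v)$ has type $\gamma + 1$.
\end{lemma}
\begin{proof}
First, we check (U).
If $\omega_f < 5$, then $u$ is constant on every unit walk.
The old variables and the pair $(v,w)$ then move independently, and $(v,w)$ has $O(d)$ possible values.
So a length of $O(d^\gamma + d)$ suffices.

Let $\omega_f \ge 5$.
Since $5 \ge 2\sqrt2 + 2$, Lemma~\ref{lem:slab}(i) shows that, for fixed $u$, we can move between any two feasible values of $(v,w)$ in at most $2d$ steps inside the box.
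Take a unit walk, and let $J$ be the interval of values that $u$ takes on it.
For any two consecutive integers in $J$, some value of $(v,w)$ in the box is feasible for both.
Project the walk to the old variables, and shorten it to length $O(d^\gamma)$ by applying (U) to the part of the box where $u \in J$.
We lift the new walk by moving $(v,w)$ to a suitable value before each change of $u$, and once more at the end.
The lifted walk has length $O(d^{\gamma+1})$.

Next, we check (L).
Take the region and the walk given by (L) for $(\mathcal F,u)$, and impose $0 \le f \le 5 + \eps$ with $\eps := 18/Q$.
The number $\sqrt2$ has a convergent $p/q$ with $Q/3 < q \le Q$, and $|\sqrt2 - p/q| < 1/q^2$.
So the numbers $\sqrt2\,v$ with $0 \le v < q$ meet every closed interval of length $3/q$ modulo $1$.
Hence, for every integer $u = O(Q)$, there are integers $v,w = O(Q)$ with $0 \le f(u,v,w) \le \eps$.
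This value of $(v,w)$ is feasible for both $u$ and $u+1$.
Thus, the given walk lifts as above to a walk within $O(Q)$ of the origin.

Any unit walk in the new region with the same ends projects to the old region, and so it has $\Omega(Q^\gamma)$ straight pairs of $u$.
The two steps of a straight pair have lower ends $(u,v,w)$ and $(u+1,v+v',w+w')$ in the three variables of $f$.
At both points, $f \in [0,\eps]$.
So $|5 + 2w' + 2\sqrt2\,v'| \le \eps$, and
\[
1 \le |(5+2w')^2 - 8v'^2| \le \eps\,(\eps + 4\sqrt2\,|v'|),
\]
where the first inequality holds by parity.
Hence $|v'| = \Omega(Q)$, and there are $\Omega(Q)$ straight pairs of $v$ between the two steps.
Different straight pairs of $u$ enclose disjoint sets of steps.
The total is therefore $\Omega(Q^{\gamma+1})$.
\end{proof}

\begin{lemma}\label{lem:plane}
For every real number $\gamma$ with $1 < \gamma < 2$, there is $a \in \R^3_{>0}$ such that $(\{a \cdot x\}, x_1)$ has type $\gamma$.
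\end{lemma}

We prove Lemma~\ref{lem:plane} in Section~\ref{sec:plane}, and we first deduce Theorem~\ref{thm:all}.
If $\gamma$ is an integer, we apply Lemma~\ref{lem:gate} to the empty list $\gamma - 1$ times.
Otherwise, we take the form of type $\gamma - \lceil\gamma\rceil + 2$ from Lemma~\ref{lem:plane}, and we apply Lemma~\ref{lem:gate} to it $\lceil\gamma\rceil - 2$ times.
In both cases, we obtain $\lceil\gamma\rceil - 1$ forms in $2\lceil\gamma\rceil - 1$ variables, of type $\gamma$.
Let the rows of $A$ be these forms and their negatives.

Condition (U) gives $\Delta_A(d) = O(d^\gamma)$.
For the lower bound, let $Q$ be a small constant multiple of $d$.
Translate the region in (L) so that its walk lies in $\{0,\dots,d\}^n$.
The widths are bounded and every variable occurs in some form, so each edge of the solution graph is a unit walk of bounded length.
Hence the ends of the walk are connected and have distance $\Omega(d^\gamma)$.
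This proves Theorem~\ref{thm:all}.

\subsection{Proof of Lemma~\ref{lem:plane}}\label{sec:plane}

\textbf{Step 1: An infinite word.}
A \emph{state} consists of vectors $T_j \in \Z^3$ and positive integers $s_j,t_j,\nu_j$ for $j \in [3]$.
Initially, $T_j = e_j$ and $s_j = t_j = \nu_j = 1$.
Applying the letter $i \in [3]$ means making the simultaneous replacements
\begin{equation}\label{eq:rule}
T_j \leftarrow T_j - T_i, \quad s_j \leftarrow t_i + t_j \quad (j \ne i), \qquad
t_i \leftarrow t_i + s_i, \qquad \nu_i \leftarrow \nu_1 + \nu_2 + \nu_3.
\end{equation}
Put
\[
r := \max_j \|T_j\|, \qquad L := \max_j t_j, \qquad V := \max_j \nu_j.
\]
Informally, the $T_j$ will be the edge vectors of a coarse version of the solution graph.
A coarse edge costs about $L$ unit steps, and the coarse vertices have density about $1/V$.
The diameter at scale $r$ will be of order $Lr^2/V$.

By induction, the $T_j$ form a basis of $\Z^3$, each $e_l$ is a nonnegative combination of them, and
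\begin{equation}\label{eq:one}
\nu_1 T_1 + \nu_2 T_2 + \nu_3 T_3 = (1,1,1).
\end{equation}
So the inverse of the matrix with columns $T_j$ is nonnegative and has row sums $\nu_j$.
Up to sign, its rows are the cross products of the $T_j$.
Hence
\begin{equation}\label{eq:cross}
\|T_j \times T_l\| \le V \le 6r^2.
\end{equation}
We always have $s_j \le 2L$, and one letter changes each of $r,L,V$ by a factor in $[1/2,3]$.

Let $Z$ be the word $123123123$.
After $Z$, every $\nu_j$ is at least the value of $V$ before $Z$.
Likewise, all $s_j$ and $t_j$ are at least the value $L$ before $Z$.
To see this, suppose that $t_i = L$, and find six consecutive letters $ijlijl$ in $Z$.
After the first two, $t_i,t_j \ge L$.
After the next two, $s_1,s_2,s_3 \ge L$.
After the last one, $t_l \ge L$.
Consequently, every state reached at the end of $Z$ satisfies
\begin{equation}\label{eq:balanced}
s_j, t_j = \Theta(L), \qquad \nu_j = \Theta(V) \qquad (j \in [3])
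\end{equation}
with absolute constants.

Let $N$ be a large integer.
To such a state, we apply one of two blocks.
\emph{Block I} is $i^N Z$, where $i$ satisfies $\|T_i\| = r$.
\emph{Block II} is $1^N\, 2\, 3^N Z$.

\begin{lemma}\label{lem:blocks}
Each block multiplies both $r$ and $L$ by $\Theta(N)$.
Block I multiplies $V$ by $O(N)$, and Block II multiplies $V$ by $\Omega(N^2)$.
All the constants are absolute.
\end{lemma}
\begin{proof}
The final $Z$ only contributes bounded factors.
The word $i^N$ produces $T_j - NT_i$ for $j \ne i$, as well as $t_i + Ns_i$ and $\nu_i + N\sum_{j \ne i} \nu_j$.
With \eqref{eq:balanced}, this settles Block I.

Consider $1^N\,2\,3^N$, and let all symbols refer to the state before this word.
The part $1^N$ raises $t_1$ to $\Theta(NL)$ and leaves $t_2,t_3$ unchanged.
The letter $2$ raises $t_2$ to $O(NL)$, but it resets $s_3$ to $t_2 + t_3 \le 2L$.
So $3^N$ raises $t_3$ only to $O(NL)$.
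The new value of $\nu_1$ is at least $N\nu_2$, and hence that of $\nu_3$ is at least $N^2\nu_2$.

Put $U := T_3 - T_2$.
The three new vectors are
\[
N(T_1 - U) + T_1 - T_2, \qquad -N(T_1 + U) + T_2, \qquad U.
\]
By \eqref{eq:one}, we have $(\nu_2 + \nu_3)T_2 = (1,1,1) - \nu_1 T_1 - \nu_3 U$.
With \eqref{eq:balanced} and $\|T_1\| \ge 1$, this gives $\max\{\|T_1\|,\|U\|\} = \Theta(r)$.
So the new value of $r$ is $\Theta(Nr)$.
\end{proof}

Put $\Psi := L r^{2-\gamma}/V$.
Block I multiplies $\Psi$ by $\Omega(N^{2-\gamma})$, and Block II multiplies it by $O(N^{1-\gamma})$.
Since $1 < \gamma < 2$, we can fix $N$ so that Block I increases $\Psi$, Block II decreases $\Psi$, and both blocks at least double $r$ and $L$.
We define an infinite word $i_1 i_2 \cdots$ by starting with $Z$, and then repeatedly appending Block I if $\Psi \le 1$ and Block II otherwise.

From now on, constants may depend on $N$, and an index $k$ refers to the state after $k$ letters.
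The blocks have bounded length.
Hence $\Psi$ stays between two positive constants, \eqref{eq:balanced} holds for all $k$, and
\begin{equation}\label{eq:sums}
\sum_{k' \le k} L_{k'} = O(L_k), \qquad \sum_{k' \le k} r_{k'}^{\theta} = O(r_k^{\theta}) \quad \text{for each fixed } \theta > 0.
\end{equation}

\medskip
\noindent\textbf{Step 2: The vector $a$.}
Let $E_i$ be the invertible linear map of $\R^3$ that replaces the $i$th coordinate by the sum of all three.
The cones $E_{i_1} \cdots E_{i_k} \R^3_{\ge 0}$ are closed and nested.
By compactness, they contain a common vector $c^0$ with coordinate sum $1$.
Define $c^k \ge 0$ by $c^{k-1} = E_{i_k} c^k$, and let $\eta_k > 0$ be the coordinate sum of $c^k$.
Then
\begin{equation}\label{eq:c}
c^k_j = \eta_{k'} > 0, \quad \text{where $k'$ is the least index with $k' > k$ and $i_{k'} = j$.}
\end{equation}
Put $a^k_j := \eta_k - c^k_j > 0$ and $a := a^0$.
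For $i = i_k$, the definitions give
\begin{equation}\label{eq:a}
\eta_k = \eta_{k-1} - a_i^{k-1}, \qquad a_i^k = a_i^{k-1}, \qquad a_j^k = a_j^{k-1} - a_i^{k-1} \quad (j \ne i).
\end{equation}
Thus, $a_i^{k-1}$ is the least entry of $a^{k-1}$, and \eqref{eq:a} is one step of the fully subtractive algorithm.
Since the word begins with $12$, we have $a_1 < a_2 < a_3$.

Comparing \eqref{eq:a} with \eqref{eq:rule} gives $a \cdot T_j^k = a_j^k$.
So $\sum_j \nu_j^k a_j^k = 2$ by \eqref{eq:one}, whereas $\sum_j a_j^k = 2\eta_k$.
Hence $\eta_k = \Theta(1/V_k)$.
From $\Psi = \Theta(1)$ and \eqref{eq:cross}, we obtain
\begin{equation}\label{eq:main}
L_k \eta_k r_k^2 = \Theta(r_k^\gamma), \qquad \eta_k r_k^2 = \Omega(1).
\end{equation}

\medskip
\noindent\textbf{Step 3: Coarse graphs.}
Write an arbitrary region as $0 \le h(x) \le 1 + \eps$, where $h(x) := a \cdot x - \ell$ is the \emph{height} and $\eps$ may be negative.
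Let $X_k$ be the graph on
\[
\{x \in \Z^3 : 0 \le h(x) \le \eta_k + \eps\}
\]
in which two points are adjacent if they differ by some $T_j^k$.
The vertex sets decrease with $k$, and the walks in $X_0$ are the unit walks in the region.

\begin{lemma}\label{lem:coarse}
The following statements hold with constants independent of $\ell$, $\eps$, and $k$.
\begin{enumerate}[{\rm (i)}]
\item The ends of an edge of $X_k$ are joined in $X_0$ by a walk of length $O(L_k)$ that stays within $O(r_k)$ of them.
\item Let $x \in X_0$. By walks in $X_0$ of length $O(L_k)$ that stay within $O(r_k)$ of $x$, we can reach from $x$ either some vertex of $X_k$, or every vertex of the component of $x$.
\item Suppose that $\eps < \min_j c_j^k$. If $x,y \in X_k$ and $y - x = \sum_j \zeta_j T_j^k$ with $\|\zeta\|_1 \ge 3$, then every walk in $X_0$ from $x$ to $y$ has length $\Omega(L_k \|\zeta\|_1)$.
\end{enumerate}
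\end{lemma}
\begin{proof}
Consider the free group on $g_1^0,g_2^0,g_3^0$.
For $i = i_k$, put $g_i^k := g_i^{k-1}$, and put $g_j^k := g_j^{k-1}(g_i^{k-1})^{-1}$ for $j \ne i$.
The \emph{label} of a walk in $X_k$ is the product of the elements $(g_j^k)^{\pm1}$ that correspond to its steps $\pm T_j^k$.
Deleting a step together with an immediate return does not change the label.
By such deletions, a walk in $X_0$ can be shortened to the reduced word length of its label.

(i) Let $i = i_k$.
An edge of $X_k$ in direction $T_i^k$ is an edge of $X_{k-1}$.
For $j \ne i$, an edge from $x$ to $x + T_j^k$ expands into the walk $x,\ x + T_j^{k-1},\ x + T_j^k$.
By \eqref{eq:a}, this is a walk in $X_{k-1}$, and it has the same label.
Repeated expansion gives a walk in $X_0$, which stays within $O(r_k)$ of $x$ by \eqref{eq:sums}.

It remains to show that the reduced length $|g_j^k|$ is at most $s_j^k$.
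Start with $P_j := g_j^0$, and let the letter $i$ replace $P_i$ by $g_i P_i$.
By induction, $g_j g_l^{-1} = P_j P_l^{-1}$ for all $j,l$ at all times.
So the letter $i$ replaces $g_j$ by $P_j P_i^{-1}$ for $j \ne i$.
Now \eqref{eq:rule} gives $|P_j| \le t_j$ and $|g_j| \le s_j$ by induction.

(ii) Again let $i = i_k$.
Consider an edge of $X_{k-1}$ from $x$ to $y = x + T_j^{k-1}$.
Since $a_j^{k-1} \ge a_i^{k-1}$, both $x$ and $y' := y - T_i^{k-1}$ belong to $X_k$, where they are equal or adjacent.
If $y \in X_k$, then $y$ and $y'$ are adjacent in $X_k$ as well.
So we can map the non-isolated vertices of $X_{k-1}$ into $X_k$ by fixing those in $X_k$ and subtracting $T_i^{k-1}$ from the others.
This map sends connected vertices to connected vertices.
Moreover, the walk through $x,y',y$ has the same label as the edge from $x$ to $y$.
Make this replacement for every edge of a walk, and delete the resulting returns $y',y,y'$ with $y \notin X_k$.
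We obtain the following fact.
\begin{equation}\label{eq:label}
\text{A walk in $X_{k-1}$ with ends in $X_k$ has the same ends and label as some walk in $X_k$.}
\end{equation}

Now apply these maps successively to a vertex $x \in X_0$, and stop when we reach $X_k$ or an isolated vertex of an earlier graph.
By (i) and \eqref{eq:sums}, this describes a walk in $X_0$ of length $O(L_k)$ within $O(r_k)$ of $x$.
If we stop at an isolated vertex, then the process started anywhere in the component of $x$ stops at the same vertex, because the maps preserve connectedness.
This proves (ii).

(iii) We control cancellation by looking at consecutive pairs of letters, as in the train track method~\cite{BH}.
Write $j$ for $g_j$ and $\bar\jmath$ for $g_j^{-1}$.
Call a word \emph{good} if any two consecutive letters are either equal, or have opposite signs and different indices.
By \eqref{eq:label}, the given walk has the same ends and label as a walk in $X_k$ without immediate returns.
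The word of this walk has at least $\|\zeta\|_1$ letters.
It is good, because $a_j^k + a_l^k = \eta_k + c_i^k > \eta_k + \eps$ whenever $\{i,j,l\} = [3]$.

Define the weight of a good word at level $k$ as the sum of the weights of its consecutive pairs.
The pairs $jj$ and $\bar\jmath\bar\jmath$ have weight $s_j^k$.
For $j \ne l$, the \emph{peak} $j\bar l$ has weight $t_j^k + t_l^k - 1$, and the \emph{valley} $\bar\jmath\, l$ has weight $1$.
Two successive pairs cannot both be valleys.
So our word has weight $\Omega(L_k\|\zeta\|_1)$ by \eqref{eq:balanced}.

To rewrite a good word at level $k-1$, we substitute $j \mapsto j\bar\imath$ and $\bar\jmath \mapsto i\bar\jmath$ for $j \ne i := i_k$, and we cancel adjacent inserted letters $\bar\imath\, i$.
Nothing is inserted into a valley.
With $\{i,j,l\} = [3]$, the other pairs change as follows, up to inversion:
\[
ii \mapsto ii, \qquad j\bar l \mapsto j\bar l, \qquad jj \mapsto j\,\bar\imath\,j, \qquad j\bar\imath \mapsto j\,\bar\imath\,\bar\imath.
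\]
By \eqref{eq:rule}, the weight of each right-hand side at level $k-1$ equals that of the left-hand side at level $k$.
At each end of the word, at most one further peak appears.
So the new word is good, and its weight is not smaller.

We repeat this down to level $0$, where every pair has weight $1$.
A good word is reduced, so the label has reduced length $\Omega(L_k\|\zeta\|_1)$.
The given walk is at least this long.
\end{proof}

\medskip
\noindent\textbf{Step 4: Condition (U).}
Let $\kappa$ be the least $k$ with $\eps \ge \eta_k$, and put $\kappa := \infty$ if there is none.
If $\kappa$ is finite, then $\eta_\kappa + \eps \ge \sum_j a_j^\kappa$.
So Lemma~\ref{lem:slab} applies to $X_\kappa$ in the coordinates of the basis $T^\kappa$.
For $\kappa = 0$, it gives the bound $3d$.
We therefore assume that $\kappa \ge 1$.
Then $\eta_k + \eps \le O(\eta_k)$ for all $k \le \kappa$.

We first count coarse vertices.
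Let $k \le \kappa$ and $r_k \le d$.
To each vertex of $X_k$ in a ball of radius $O(r_k)$, attach the half-open parallelepiped spanned by the $T_j^k$.
These sets are disjoint and have volume $1$.
They lie in the intersection of a ball of radius $O(r_k)$ with a slab of width $O(\eta_k)$, so there are $O(\eta_k r_k^2)$ of them.
By covering a segment with $O(d/r_k)$ balls and using \eqref{eq:main}, we find that
\begin{equation}\label{eq:tube}
\text{$O(d\,r_k^{\gamma-1}/L_k)$ vertices of $X_k$ lie within $O(r_k)$ of any segment of length $O(d)$.}
\end{equation}

Let $\Gamma$ be a shortest path in the subgraph of $X_0$ induced by the given box, and let $C$ be a large constant.
The \emph{depth} of a point is its distance, in the maximum norm, from the boundary of the box.
For $x \in \Gamma$, let $k(x)$ be the largest $k \le \kappa$ such that $x$ has depth at least $Cr_k$, or $0$ if there is none.
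Note that $r_{k(x)} \le d$.

If $k := k(x) \ge 1$, then the walks in Lemma~\ref{lem:coarse}(ii) stay in the box.
If they reach the whole component, then $\Gamma$ has length $O(L_k) = O(d^\gamma)$ by \eqref{eq:main}, and we are done.
So we may assume that each $x \in \Gamma$ is joined in the box, by $O(L_{k(x)})$ steps, to a vertex $x^* \in X_{k(x)}$ within $O(r_{k(x)})$ of $x$.
For $k(x) = 0$, we take $x^* := x$.

Fix $k < \kappa$.
The vertices with $k(x) = k$ have depth less than $Cr_{k+1} = O(r_k)$, and their heights are bounded.
The plane $h = 0$ is not parallel to any facet of the box.
So these vertices, and the corresponding vertices $x^*$, lie within $O(r_k)$ of six segments of length $O(d)$.
Since $\Gamma$ is shortest, only $O(L_k)$ of them can share the same $x^*$.
By \eqref{eq:tube}, their number is $O(d\,r_k^{\gamma-1})$.
By \eqref{eq:sums}, the sum of these bounds over all $k$ with $r_k \le d$ is $O(d^\gamma)$.

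Finally, let $x,y \in \Gamma$ satisfy $k(x) = k(y) = \kappa$.
Lemma~\ref{lem:slab}(iii) gives a walk in $X_\kappa$ from $x^*$ to $y^*$ within $O(r_\kappa)$ of the segment $[x,y]$.
We may assume that it has no repeated vertex.
By \eqref{eq:tube} and Lemma~\ref{lem:coarse}(i), it expands into a walk in $X_0$ of length $O(d\,r_\kappa^{\gamma-1}) = O(d^\gamma)$.
The whole segment has depth at least $Cr_\kappa$, so this walk stays in the box when $C$ is large.
Hence $\Gamma$ also has only $O(d^\gamma)$ vertices with $k(x) = \kappa$.
This proves (U).

\medskip
\noindent\textbf{Step 5: Condition (L).}
Given a large $Q$, choose $k$ such that $r_k = \Theta(Q)$ and $i_{k+1}i_{k+2}i_{k+3} = 123$.
This is possible because the blocks have bounded length.
Put $\ell := 0$ and $\eps := \eta_{k+4} < 1$.
Then $\eps < \min_j c_j^k$ by \eqref{eq:c}, and Lemma~\ref{lem:slab} applies to $X_{k+4}$ in the basis $T^{k+4}$.

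Let $T$ be a vector of norm $r_k$ among the $T_j^k$, and put $z := a \times T$.
Then $h(z) = 0$, and $\|z\| = \Theta(r_k)$ because $0 < a \cdot T < 1$.
Write $z = \sum_j \zeta_j T_j^k$ with real $\zeta_j$.
By \eqref{eq:cross},
\[
z \cdot z = \sum_j \zeta_j \; a \cdot (T \times T_j^k) = O(V_k \|\zeta\|_1).
\]
Hence $\|\zeta\|_1 = \Omega(\eta_k r_k^2)$, which is $\Omega(1)$ by \eqref{eq:main}.

Let $C'$ be a large constant, and round $C'z$ to a vertex $y \in X_{k+4}$ by Lemma~\ref{lem:slab}(ii).
By Lemmas~\ref{lem:slab}(iii) and~\ref{lem:coarse}(i), some walk in $X_0$ joins $0$ to $y$ within $O(Q)$ of the origin.
The coordinates of $y$ in the basis $T^k$ differ from $C'\zeta$ by a bounded amount that does not depend on $C'$.
So their $\ell_1$-norm is at least $3$ and is $\Omega(\eta_k r_k^2)$.
By Lemma~\ref{lem:coarse}(iii) and \eqref{eq:main}, the distance from $0$ to $y$ in $X_0$ is
\[
\Omega(L_k \eta_k r_k^2) = \Omega(Q^\gamma).
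\]

It remains to count straight pairs.
We have $a_1 < a_2 < a_3$ and $a_1 + a_2 = 1 + c_3^0 \ge 1 + c_3^k > 1 + \eps$.
So two consecutive steps of the same sign in $X_0$ must form a straight pair of $x_1$.
On a walk without straight pairs of $x_1$, therefore, each of the forms $x_1$ and $x_1 + x_2 + x_3$ takes at most two values.
These two forms and $a \cdot x$ are linearly independent, so such a walk has $O(1)$ distinct points.

A walk with $q$ straight pairs of $x_1$ splits into $q+1$ such walks when we delete the second step of each pair.
It therefore has $O(q+1)$ distinct points, and its ends have distance $O(q+1)$.
For a walk from $0$ to $y$, this forces $q = \Omega(Q^\gamma)$.
This proves (L), and hence Lemma~\ref{lem:plane}.

\section{Conclusion}

We have determined all exponents $\gamma$ for which a fixed real matrix can satisfy $\Delta_A(d) = \Theta(d^\gamma)$, both in general and for three variables.
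For a given number $n \ge 4$ of variables, our results do not determine the largest exponent.
Theorem~\ref{thm:all} reaches $\lfloor (n+1)/2 \rfloor$, while Theorem~\ref{thm:gap} gives the upper bound $n-1$.
It also remains to be seen which non-integer exponents can be attained with algebraic entries.

\end{document}
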